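# A general convergence method for continuous Reinforcement Learning with random errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Munos proved that a Reinforcement Learning (RL) algorithm converges to the value function of a continuous control problem when its iterates satisfy a "weak" contraction property. At resolution $\delta$, that property requires an error $o(\delta)$ at all states and all iterations. We prove convergence under a weaker, "local" contraction property. The errors are random, may depend arbitrarily on one another across states, and need only be small in conditional $L^q$ norm, one cell at a time. In dimension $d$, the theorem holds if and only if $q>d+1$.

We apply it to synchronous and asynchronous Q-learning for deterministic exit-time problems with noisy data. With finitely many controls, Q-learning converges when the learning rate $\alpha$ and the resolution $\delta$ tend to zero, with no relation between them. Its error bound is of order $\sqrt\alpha$ in the Lipschitz case, and this order is attained.

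## 1 Introduction

This paper studies how large the errors of an RL algorithm may be without preventing convergence to the value function $V$ of a problem with continuous state and time.

An approximation scheme [KD92] turns such a problem into a finite Markov Decision Process (MDP) of resolution $\delta$ and value $V^\delta$. The main theorem of [Mun98], developed in [Mun00], considers iterates such that
$$\|V_{n+1}-V^\delta\|_\infty\le(1-k\delta)\|V_n-V^\delta\|_\infty+e(\delta)\delta,\qquad e(\delta)\to0, \tag{1}$$
and shows that they approach $V$. The result of [MM98] for approximate models also assumes uniformly small errors. With noisy data, one usually lets the algorithm converge on a fixed grid before refining it [MB97, BK23, BKPY26].

Finite-time bounds for Q-learning [Wai19, LCCWC24, Pen26] likewise control the noise at all states at once. Our MDP has a horizon of order $1/\delta$. For a fixed accuracy on $V$, the formulas of [LCCWC24, Pen26] suggest a learning rate of order $\delta$ and $\delta^{-2}$ updates per state and control, up to logarithms. Even if $V^\delta$ is uniformly Lipschitz, a union bound over the states leaves an error $\sqrt{\alpha\ln(1/\delta)}$. Indeed, when $\alpha$ is fixed and the grid is fine, some states always have a misleading recent sample.

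We show that such states do no harm. *It is enough that the errors be small on average along every path of the space-time grid, and this follows from a moment bound in each cell.* The resulting theorem contains that of [Mun98]. It implies that, with finitely many controls, Q-learning reaches any fixed accuracy with a learning rate independent of $\delta$ and $O(1/\delta)$ updates per state and control. No Lipschitz assumption on $V$ or $V^\delta$ is needed. Bounds uniform in the time mesh were obtained in [JM26] for a different problem, Monte Carlo Bellman recursions for diffusions, by recentering the samples. Here the samples are used as they come.

The proofs adapt three known ideas: the limit method of Barles and Souganidis [BS91], the counting argument for greedy lattice animals [CGGK93, Mar02], and the monotone comparison of Q-learning with envelopes [Wai19, Pen26].

*Section 2* describes the control problem and encloses $V^\delta$ between two Lipschitz functions. *Section 3* states and proves the general theorem, applies it to Q-learning, and discusses the optimality of its conditions. *Appendix A* verifies the local contraction property for Q-learning, and *appendix B* contains the counterexamples.

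## 2 The Optimal Control Formalism

We write $|\cdot|$ for the maximum norm of $\mathbb R^d$. Let $O\subset\mathbb R^d$ be open and bounded, $U$ a compact control space, and $0<\gamma<1$. The state follows $\dot x=f(x,u)$ until its exit time $\tau$ from $\bar O$. The *value function* is
$$V(x)=\sup_{u(\cdot)}\Big\{\int_0^\tau\gamma^t r(x(t),u(t))\,dt+\gamma^\tau R(x(\tau))\Big\}.$$

**Hypothesis 1.** The functions $f,r,R$ are defined for all $x\in\mathbb R^d$. They are bounded, continuous, and Lipschitz in $x$ uniformly in $u$.

### 2.1 The Hamilton-Jacobi-Bellman Equation

For $\varphi\in C^2(\mathbb R^d)$, put
$$H[\varphi](x)=\varphi(x)\ln(1/\gamma)-\max_{u\in U}\{D\varphi(x)\cdot f(x,u)+r(x,u)\}.$$
A bounded upper semicontinuous function $w$ on $\bar O$ is a *subsolution* if, whenever $w-\varphi$ has a maximum equal to $0$ at $x$, either $H[\varphi](x)\le0$, or $x\in\partial O$ and $w(x)\le R(x)$. *Supersolutions* are defined with lower semicontinuity, minima and the reverse inequalities.

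**Hypothesis 2 (strong comparison).** In $O$, every subsolution is at most $V$ and every supersolution is at least $V$.

This holds when $\partial O$ is $C^2$, with outward normal $\vec n$, and neither $\min_u f\cdot\vec n$ nor $\max_u f\cdot\vec n$ vanishes on $\partial O$ (see [BP90, Bar94]). These are the boundary assumptions of [Mun98].

### 2.2 Approximation Schemes

**Description of the schemes.** Fix $L\ge1$. For $0<\delta\le1$, let $h=\delta/L$ be the time step and $\beta=\gamma^h$. A scheme consists of:

- finite sets $\Sigma^\delta\subset O$ and $U^\delta\subset U$, which become dense in $\bar O$ and $U$ as $\delta\to0$;
- a finite frontier $\partial\Sigma^\delta$, disjoint from $\Sigma^\delta$, whose points are within $o(1)$ of $\partial O$;
- uniformly bounded reinforcements $r^\delta=r+o(1)$;
- transition probabilities $p(\xi,\xi',u)$ from $\Sigma^\delta$ to $S^\delta=\Sigma^\delta\cup\partial\Sigma^\delta$, which vanish for $|\xi'-\xi|>\delta$ and satisfy $\sum_{\xi'}p(\xi,\xi',u)(\xi'-\xi)=hf(\xi,u)+o(h)$.

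The remainders are uniform, and all states satisfy $|\xi|\le D-1$ for a fixed $D$. For example, take $L\ge\sup\|f\|_1$. The finite-difference scheme on $\delta\mathbb Z^d$ moves by $\pm\delta$ along axis $i$ with probability $f_i^\pm/L$, and otherwise stays in place.

Define $FW=R$ on $\partial\Sigma^\delta$, and on $\Sigma^\delta$
$$FW(\xi)=\max_{u\in U^\delta}\Big\{hr^\delta(\xi,u)+\beta\sum_{\xi'}p(\xi,\xi',u)W(\xi')\Big\}.$$
The operator $F$ is monotone and is a $\beta$-contraction. Its fixed point is $V^\delta$.

**Brackets.** A *bracket* is a pair of deterministic functions $W^-\le W^+$ on $\Sigma^\delta$. Its error on a compact $\Omega\subset O$ is
$$\omega_\Omega=\max_\pm\|W^\pm-V\|_\Omega,\qquad\text{where }\|g\|_\Omega=\max_{\Omega\cap\Sigma^\delta}|g|.$$

One may take $W^\pm=V^\delta$. However, $V^\delta$ can vary by much more than $\delta$ between adjacent states, which amplifies the sampling noise. For $\kappa\ge1$ we therefore define $W_\kappa^\pm$ on $S^\delta$ by
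$$W_\kappa^+(\xi)=\max_{\xi'\in S^\delta}\{FW_\kappa^+(\xi')-\kappa|\xi-\xi'|\},\qquad W_\kappa^-(\xi)=\min_{\xi'\in S^\delta}\{FW_\kappa^-(\xi')+\kappa|\xi-\xi'|\}. \tag{2}$$
Both right-hand sides are $\beta$-contractions, so the solutions exist and are unique. They are $\kappa$-Lipschitz. They are bounded by $\max\{\|R\|_\infty,\|r^\delta\|_\infty/(1-\gamma)\}$, because $1-\beta\ge(1-\gamma)h$. Taking $\xi'=\xi$ gives
$$W_\kappa^-\le FW_\kappa^-,\qquad FW_\kappa^+\le W_\kappa^+. \tag{3}$$
Iterating $F$ then gives $W_\kappa^-\le V^\delta\le W_\kappa^+$. If $V^\delta$ is $\kappa$-Lipschitz on $S^\delta$, it solves (2) and the three functions coincide. We denote the error of this bracket by $\omega_\Omega(\delta,\kappa)$.

**Theorem 1: Convergence of the bracket.** *Under hypotheses 1 and 2, for every compact $\Omega\subset O$, we have $\omega_\Omega(\delta,\kappa)\to0$ as $\delta\to0$ and $\kappa\to\infty$, at any relative speed.*

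**Proof.** Take $\delta_j\to0$ and $\kappa_j\to\infty$, with solutions $W_j^\pm$. For $x\in\bar O$, let
$$\bar w(x)=\limsup_{j\to\infty,\ \xi\to x}W_j^+(\xi),\qquad \underline w(x)=\liminf_{j\to\infty,\ \xi\to x}W_j^-(\xi).$$
Suppose that $\bar w-\varphi$ has a maximum equal to $0$ at $x$. We may assume it is strict. Let $\xi_j$ maximize $W_j^+-\varphi$ on $S^{\delta_j}$, with maximum $m_j$. Along a subsequence, $\xi_j\to x$ and $m_j\to0$.

Let $\xi'$ attain the maximum in (2) at $\xi_j$, and let $L_\varphi$ be a Lipschitz constant of $\varphi$ on $[-D,D]^d$. By (3) and the choice of $\xi_j$,
$$W_j^+(\xi_j)\le W_j^+(\xi')-\kappa_j|\xi_j-\xi'|\le W_j^+(\xi_j)+(L_\varphi-\kappa_j)|\xi_j-\xi'|.$$
For large $j$ this forces $\xi'=\xi_j$, so $W_j^+(\xi_j)=FW_j^+(\xi_j)$.

If $\xi_j$ is a frontier point infinitely often, then $x\in\partial O$ and $\bar w(x)=R(x)$. Otherwise, monotonicity gives $(\varphi-F\varphi)(\xi_j)\le-(1-\beta)m_j$. Dividing by $h$ and using Taylor's formula, we obtain $H[\varphi](x)\le0$.

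Thus $\bar w$ is a subsolution. The same argument at minima shows that $\underline w$ is a supersolution. Hypothesis 2 yields $\bar w\le V\le\underline w\le\bar w$ in $O$. Equality of these limits gives uniform convergence on compact subsets. ∎

## 3 Reinforcement Learning

Property (1) uses one number to bound the error over the whole state space. We use one number per *cell*. The cell of $\xi$ is $c(\xi)=\lfloor\xi/\delta\rfloor$, rounded coordinatewise. It belongs to $\mathcal C=\{c\in\mathbb Z^d:|c|\le D/\delta\}$, a set of at most $(3D/\delta)^d$ elements.

### 3.1 A General Theorem of Convergence

In this subsection, $\Sigma^\delta$ may be any finite subset of $O$ and $(W^-,W^+)$ any bracket. Fix $k,K>0$ with $k\delta\le1$.

Random values $V_n$ satisfy the **"local" contraction property** of order $q$ and size $\varepsilon$ if there are nonnegative random numbers $E_n(c)$, $e_{n+1}(c)$, $w_n(c,c')$ such that, for all $n\ge0$, $\xi\in\Sigma^\delta$ and $c\in\mathcal C$,
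$$W^-(\xi)-E_n(c(\xi))\le V_n(\xi)\le W^+(\xi)+E_n(c(\xi)), \tag{4}$$
$$E_{n+1}(c)\le\sum_{c'}w_n(c,c')E_n(c')+\delta e_{n+1}(c), \tag{5}$$
$$\sum_{c'}w_n(c,c')\le\min\{1,\ 1-k\delta+\delta e_{n+1}(c)\},\qquad\sum_{c'}w_n(c,c')|c'-c|\le K+e_{n+1}(c), \tag{6}$$
and, for a filtration $(\mathcal F_n)$ to which $(e_n)$ is adapted,
$$\mathbb E[e_{n+1}(c)^q\mid\mathcal F_n]\le\varepsilon^q. \tag{7}$$

Condition (6) says that an update contracts and uses nearby cells, except where $e_{n+1}$ is large. No independence is assumed, and $\max_c e_n(c)$ need not be small.

**Theorem 2: Convergence of RL algorithms.** *Suppose that the local contraction property holds with $q>d+1$, and that $E_0\le M$ for a constant $M$. Then, for every compact $\Omega\subset O$ and every $n\ge1$,*
$$\mathbb E\big[1\wedge\|V_n-V\|_\Omega\big]\le\omega_\Omega+M\exp(-k\delta n)+C(1+M)\varepsilon, \tag{8}$$
*where $C$ depends only on $d,q,D,k,K$. In particular, for fixed $M$, we have $\|V_n-V\|_\Omega\to0$ in probability whenever $\omega_\Omega\to0$, $\varepsilon\to0$ and $n\delta\to\infty$.*

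*Remark.* Property (1), for any convergent scheme, is the special case
$$W^\pm=V^\delta,\qquad E_n(c)=\|V_n-V^\delta\|_\infty,\qquad w_n=(1-k\delta)\mathrm{Id},\qquad e_n(c)=e(\delta).$$
For deterministic iterates, (8) is then a deterministic bound, and we recover theorem 4 of [Mun98]. As in its proof, the number of iterations depends on $\delta$. If the initial values are unbounded in $\delta$, start counting when $E_n\le1+e(\delta)/k$.

**Proof of theorem 2.** Fix $n$. A *path* is a sequence of cells $(c_0,\dots,c_{m-1})$ with $1\le m\le n$, where $c_i$ is placed at iteration $n-i$. Define its length, and the largest error per unit length, by
$$\ell=\frac1\delta+m+\sum_{i=1}^{m-1}|c_i-c_{i-1}|,\qquad\Gamma=\max_{\text{paths}}\ \frac1\ell\sum_{i<m}e_{n-i}(c_i).$$

**A bound in terms of $\Gamma$.** Fix an outcome and a cell $c_0$. Consider an auxiliary Markov chain which, at step $i<n$, moves from $c_i$ to $c'$ with probability $w_{n-i-1}(c_i,c')$ and is killed with the remaining probability. Write $\hat{\mathbb E}$ for its expectation. Let $s_i$ be the probability that it is alive at step $i$, and $m$ the number of steps $i<n$ at which it is alive. Put
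$$S_i=\hat{\mathbb E}[e_{n-i}(c_i);\text{ alive at }i],\qquad S=\sum_{i<n}S_i.$$

Iterating (5) gives $E_n(c_0)\le Ms_n+\delta S$. By (6), $s_{i+1}\le(1-k\delta)s_i+\delta S_i$. Iterating this inequality, and also summing it over $i<n$, we get
$$s_n\le\exp(-k\delta n)+\delta S,\qquad k\delta\,\hat{\mathbb E}m\le1+\delta S.$$
With $K_1=1+(1+K)/k$, the second part of (6) now gives
$$\hat{\mathbb E}\ell\le\frac1\delta+(1+K)\hat{\mathbb E}m+S\le K_1\Big(\frac1\delta+S\Big).$$
Since $S\le\Gamma\,\hat{\mathbb E}\ell$, we have $\delta S\le K_1\Gamma(1+\delta S)$. If $K_1\Gamma\le1/2$, then $\delta S\le2K_1\Gamma$, and hence
$$1\wedge\max_cE_n(c)\le M\exp(-k\delta n)+2K_1(1+M)\Gamma.$$
This inequality is trivial if $K_1\Gamma>1/2$. In view of (4), it remains to prove that $\mathbb E\Gamma\le C\varepsilon$.

**Estimate of $\Gamma$.** We may assume $\varepsilon>0$. For $y>0$, call $(i,c)$ *marked* if $e_{n-i}(c)>y$. Let $\Gamma_y$ be the maximum over paths of the number of marked points divided by $\ell$. Then $\Gamma_y\le1$ and $\Gamma\le\int_0^\infty\Gamma_y\,dy$.

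Put $\eta=(\varepsilon/y)^q$. By (7), Markov's inequality and successive conditioning, any $j$ given points at distinct iterations are all marked with probability at most $\eta^j$.

Let $0<x<1$. If $\Gamma_y>x$, some path has $j\ge1$ marked points and length $\ell<j/x$. We count the possible sequences of marked points.

- Since $m\le\ell$ and $1/\delta\le\ell$, the first point has at most $(j/x)(3Dj/x)^d$ possible positions.
- The $j-1$ successive differences form a vector of $\mathbb Z^{(d+1)(j-1)}$ of $\ell^1$ norm at most $dj/x$. The number of such vectors is at most
$$\exp(dj)\Big(\sum_{z\in\mathbb Z}\exp(-x|z|)\Big)^{(d+1)(j-1)}\le\exp(dj)\,(3/x)^{(d+1)(j-1)}.$$

As $j\le\exp(j)$, there are at most $(C_1x^{-d-1})^j$ sequences, with $C_1=C_1(d,D)$. Therefore
$$\mathbb P(\Gamma_y>x)\le1\wedge\sum_{j\ge1}(C_1\eta x^{-d-1})^j\le1\wedge2C_1\eta x^{-d-1}.$$
Integration in $x$ gives $\mathbb E\Gamma_y\le2(2C_1\eta)^{1/(d+1)}$. Finally, because $q>d+1$,
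$$\mathbb E\Gamma\le\varepsilon+2(2C_1)^{1/(d+1)}\int_\varepsilon^\infty(\varepsilon/y)^{q/(d+1)}dy\le C\varepsilon.\qquad∎$$

### 3.2 An Example of Model-Free Algorithm

We consider Q-learning [WD92] with a constant rate $0<\alpha\le1/2$, on a scheme of section 2.2. Let $(\mathcal G_t)$ be the filtration of the learner's history. For each pair $z=(\xi,u)\in\Sigma^\delta\times U^\delta$, a $\mathcal G_t$-measurable variable $I_t(z)\in\{0,1\}$ decides whether $z$ is updated at step $t$. If it is, the learner observes a reinforcement $\hat r_t(z)$ and a successor $\xi'_t(z)$, both $\mathcal G_{t+1}$-measurable, and sets
$$Q_{t+1}(z)=(1-\alpha)Q_t(z)+\alpha\big[h\hat r_t(z)+\beta V_t(\xi'_t(z))\big]. \tag{9}$$
Here $V_t(\xi)=\max_uQ_t(\xi,u)$ on $\Sigma^\delta$, and $V_t$ is a $\mathcal G_t$-measurable estimate of $R$ on the frontier. The table $Q_0$ is deterministic and bounded uniformly in $\delta$.

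**Hypothesis 3 (data).** There are $q>d+1$, $\sigma\ge0$ and a bias $b\ge0$ such that $|V_t-R|\le b$ on the frontier and, given $\mathcal G_t$, at every updated pair:

- $|\xi'_t(z)-\xi|\le\delta$, and the law of $\xi'_t(z)$ is within $b$ of $p(\xi,\cdot,u)$ in $\ell^1$ norm;
- the mean of $\hat r_t(z)$ is within $b$ of $r^\delta(z)$, and its centered absolute moment of order $q$ is at most $\sigma^q$.

For example, one may start the system uniformly in the cube of side $\delta$ centered at $\xi\in\delta\mathbb Z^d$, apply $u$ for a time $h$, and record only the nearest vertex. Rounding a translate of this uniform point is unbiased, so the mean jump is $hf+O(\delta^2)$. For $L\ge\sup|f|$ this defines a scheme, whose transitions are random although the system is deterministic.

**Hypothesis 4 (exploration).** There are $\Lambda\ge1$ and finite stopping times $0=t_0<t_1<\cdots$ such that the number $\nu_j(z)$ of updates of $z$ in the *window* $[t_j,t_{j+1})$ satisfies, for all $j$ and $z$,
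$$\mathbb P(\nu_j(z)\ge1\mid\mathcal G_{t_j})\ge1/\Lambda,\qquad\mathbb E[\exp(\nu_j(z)/\Lambda)\mid\mathcal G_{t_j}]\le2.$$

This holds with $\Lambda$ independent of $\delta$ in each of the following cases:

- Updates are synchronous, and $t_j=j$.
- One pair is drawn per step, possibly adaptively, with conditional probabilities within a fixed factor of uniform. A window has one more step than there are pairs.
- An arbitrary exploration visits every pair infinitely often, and each pair is updated at its first visit in the window. The window ends when all pairs have been updated.

Let $N$ be the largest number of pairs whose states lie in one cell. On the lattice $\delta\mathbb Z^d$, $N=|U^\delta|$.

**Theorem 3: Convergence of Q-learning.** *Under hypotheses 1 to 4, for every $\kappa\ge1$, every $j\ge0$ and every compact $\Omega\subset O$,*
$$\mathbb E\big[1\wedge\|V_{t_j}-V\|_\Omega\big]\le\omega_\Omega(\delta,\kappa)+C\kappa\big(b+N^{1/q}\sqrt\alpha\big)+C\exp(-\alpha\delta j/C). \tag{10}$$
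*The constant $C$ depends only on $d,q,D,L,\gamma,\sigma,\Lambda$ and the bounds on $r^\delta,R,Q_0$. Consequently $V_{t_j}\to V$ in probability, uniformly on $\Omega$, whenever*
$$\delta\to0,\qquad b\to0,\qquad N^{1/q}\sqrt\alpha\to0,\qquad\alpha\delta j\to\infty.$$

The bound (10) is proved in *appendix A*. Convergence then follows from theorem 1, with $\kappa=(\delta+b+N^{1/q}\sqrt\alpha)^{-1/2}$.

*Remark.* Suppose that $N$ is bounded and $b\to0$ with $\delta$. Given an accuracy, theorem 1 provides one $\kappa$ that works for all small $\delta$. Then (10) provides one $\alpha$ that works for all small $\delta$, after $O(1/\delta)$ windows. If $V^\delta$ is uniformly Lipschitz, the long-run error is at most that of the scheme plus $O(b+\sqrt\alpha)$.

### 3.3 Optimality of the Conditions

**Theorem 4: Sharpness.**

*(i) In every dimension, theorem 2 fails for $q=d+1$, hence for all $q\le d+1$. Along a sequence $\delta\to0$, there are values that satisfy the local contraction property of order $d+1$, with $k=K=1$, $M=\omega_\Omega=0$ and $\varepsilon\to0$, although $\mathbb E[1\wedge\|V_n-V\|_\Omega]\ge1/48$ for all $n\ge1/\delta$.*

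*(ii) The order $\sqrt\alpha$ in theorem 3 is attained. There is a problem with two controls, exact reinforcements and $V^\delta=V$, for which synchronous Q-learning satisfies*
$$\frac{\sqrt\alpha}{40}\le\liminf_{t\to\infty}\mathbb E\|V_t-V\|_\Omega\le\limsup_{t\to\infty}\mathbb E\|V_t-V\|_\Omega\le C\sqrt\alpha$$
*for all $\alpha\le1/2$ and all integers $1/\delta\ge2$.*

*(iii) For every $q<d+1$, the convergence asserted in theorem 3 can fail with independent centered reinforcements having a finite moment of order $q$.*

The proofs are in *appendix B*. The failure of a critical moment condition was found for last passage percolation by Ganguly, Ginsburg and Nam [GGN24], and the exact criterion for independent weights is in [BSV26]. Part (i) uses their multiscale idea, simplified by allowing dependence between cells. For a fixed MDP, a bias of order $\sqrt\alpha$ is known from [ZHCX24]. The point of (ii) is that both constants are independent of $\delta$.

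## 4 Conclusion

The uniform error bound in the weak contraction property can be replaced, for local updates, by a conditional moment bound in each cell, exactly when the order of the moment exceeds $d+1$. For deterministic dynamics, this allows the learning rate of Q-learning to be chosen independently of the grid. We have not given a rate for the deterministic term $\omega_\Omega(\delta,\kappa)$, and we have not settled the case $q=d+1$ for Q-learning itself.

## A Convergence of the Model-Free Algorithm

Put $\rho=\kappa(b+N^{1/q}\sqrt\alpha)$ and $m=\lceil4\Lambda/\alpha\rceil\le5\Lambda/\alpha$. The left side of (10) is at most $1$. By enlarging $C$, we may therefore assume that $\rho\le1$, that $j\ge m$, and that $\alpha$ is below a constant chosen later. In particular $N\le\alpha^{-q/2}$.

Group the first $j$ windows into $\lfloor j/m\rfloor\ge\alpha j/(10\Lambda)$ *periods*, each containing between $m$ and $2m$ windows. Let $T_0=0,T_1,\dots$ be their endpoints, and $\mathcal F_n=\mathcal G_{T_n}$. We study one period $[T,T')=[T_n,T_{n+1})$. Probabilities and norms $\|\cdot\|_q$ below are conditional on $\mathcal F_n$. We write $W^\pm$ for $W_\kappa^\pm$.

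### A.1 Some Estimates

**The number of updates.** Let $A(z)=\alpha\sum_{T\le t<T'}I_t(z)$. By hypothesis 4, in each window the conditional mean of $\exp(-\nu)$ is at most $\exp(-1/(2\Lambda))$. Exponential Markov inequalities give
$$\mathbb P(A(z)<1)\le\exp\Big(\frac1\alpha-\frac m{2\Lambda}\Big)\le\exp(-1/\alpha), \tag{11}$$
$$\mathbb P(A(z)>x)\le2^{2m}\exp\Big(-\frac x{\Lambda\alpha}\Big)\le\exp\Big(-\frac x{2\Lambda\alpha}\Big)\quad\text{for }x\ge x_0=20\Lambda^2. \tag{12}$$
In particular, each moment of $A(z)$ is bounded by a constant.

Let $A^+(c)$ and $A^-(c)$ be the maximum and minimum of $A(z)$ over the pairs in cell $c$. Set both equal to $1$ if there are no such pairs. For $i\ge0$, define
$$x_i=x_0+\tfrac12\log_4(1+i),\qquad B_i(c)=\Big\{\max_{|c'-c|\le i}A^+(c')>x_i\Big\}.$$
By (12),
$$\mathbb P(B_i(c))\le N\exp(-1/\alpha)\,(2i+1)^d(1+i)^{-1/(6\Lambda\alpha)}.$$
Let $q'=(q+d+1)/2$, and define $s$ by $1/q'=1/q+1/s$. For $\alpha$ below a constant depending on $d,q,\Lambda$, this bound and (11) give
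$$\|\mathbf 1_{B_i(c)}\|_s\le C\sqrt\alpha\,(1+i)^{-3},\qquad\|\mathbf 1_{\{A^-(c)<1\}}\|_{q'}\le C\sqrt\alpha. \tag{13}$$

**The sampling noise.** At an updated pair $z=(\xi,u)$, put
$$y_t^\pm=h\hat r_t(z)+\beta W^\pm(\xi'_t(z)),\qquad\zeta_t^\pm=y_t^\pm-\mathbb E[y_t^\pm\mid\mathcal G_t].$$
Set $\zeta_t^\pm=0$ when $z$ is not updated. Let $u_\xi$ attain the maximum in $FW^-(\xi)$. We have $|W^\pm(\xi')-W^\pm(\xi)|\le\kappa\delta$ for every possible successor. Hence (3) and hypothesis 3 imply
$$y_t^+\le W^+(\xi)+2\kappa b\delta+\zeta_t^+\ \text{ for all }u,\qquad y_t^-\ge W^-(\xi)-2\kappa b\delta+\zeta_t^-\ \text{ for }u=u_\xi. \tag{14}$$
They also imply $\mathbb E[|\zeta_t^\pm|^q\mid\mathcal G_t]\le((\sigma+2)\kappa\delta)^q$.

The Burkholder-Rosenthal inequality [Bur73] states that, for $q\ge2$, a martingale $X$ starting at $0$ with differences $\Delta_t$ satisfies
$$\mathbb E\sup_t|X_t|^q\le C_q\,\mathbb E\Big[\Big(\sum_t\mathbb E[\Delta_t^2\mid\mathcal G_t]\Big)^{q/2}+\sum_t|\Delta_t|^q\Big].$$
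Apply it to $X_t^\pm(z)=\alpha\sum_{T\le l<t}\zeta_l^\pm$, stopped at $T'$. The right side is at most
$$C(\kappa\delta)^q\,\mathbb E\big[(\alpha A(z))^{q/2}+\alpha^{q-1}A(z)\big]\le C(\kappa\delta\sqrt\alpha)^q.$$
Define
$$g(c)=2\kappa b+\frac2\delta\max_{z\text{ in }c,\ \pm,\ T\le t\le T'}|X_t^\pm(z)|,\qquad G_i(c)=\max_{|c'-c|\le i}g(c'),$$
where an empty maximum is $0$. Bounding maxima of $q$-th powers by sums, and using $d<q$, we get
$$\|g(c)\|_q\le C\rho,\qquad\|G_i(c)\|_q\le C(1+i)\rho. \tag{15}$$

### A.2 The Local Contraction Property

Let $Z_t(c)$ be the largest of $0$ and the numbers
$$Q_t(\xi,u)-W^+(\xi)-b,\qquad W^-(\xi)-b-Q_t(\xi,u_\xi),$$
over the pairs $(\xi,u)$ in cell $c$. Then, for every $\xi\in S^\delta$,
$$W^-(\xi)-b-Z_t(c(\xi))\le V_t(\xi)\le W^+(\xi)+b+Z_t(c(\xi)). \tag{16}$$
On the frontier this follows from $W^-\le R\le W^+$. Thus (4) holds at the ends of the periods, for the bracket $(W^--b,W^++b)$ and $E_n=Z_{T_n}$. Moreover, $E_0$ is bounded by a constant.

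**An inequality within one period.** Put $Y(c)=\max_{T\le t\le T'}Z_t(c)$. For $T\le t\le T'$, rule (9) gives
$$Q_t(z)=PQ_T(z)+\sum_{T\le l<t}\alpha I_l(z)\theta_l\big[h\hat r_l(z)+\beta V_l(\xi'_l(z))\big],$$
where $P=\prod_{T\le l<t}(1-\alpha I_l(z))$ and $\theta_l=\prod_{l<l'<t}(1-\alpha I_{l'}(z))$.

The weights $\alpha I_l\theta_l$ sum to $1-P$. The $\theta_l$ are nondecreasing and lie in $[0,1]$, so summation by parts bounds $|\sum_l\alpha\theta_l\zeta_l^\pm|$ by $2\max_l|X_l^\pm(z)|$. Since $\alpha\le1/2$, we have $P\ge4^{-A(z)}$. If $t=T'$, we also have $P\le\exp(-A(z))$.

Insert (16) and then (14), at a pair attaining $Z_t(c)$. We find some $P\in[4^{-A^+(c)},1]$ such that
$$Z_t(c)\le PZ_T(c)+(1-P)\beta\max_{|c'-c|\le1}Y(c')+\delta g(c). \tag{17}$$
Moreover, $P\le1/2$ if $t=T'$ and $A^-(c)\ge1$. When $Z_t(c)=0$, these statements hold with $P=4^{-A^+(c)}$.

**Iteration of (17).** Apply (17) at $c_0=c$ and $t=T'$, and call its coefficient $P_0$. Inductively, let $c_{i+1}$ maximize $Y$ among the cells within distance $1$ of $c_i$. Apply (17) there at a time attaining $Y(c_{i+1})$, and call the coefficient $P_{i+1}$. With $\pi_i=\prod_{l<i}(1-P_l)$, we obtain
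$$E_{n+1}(c)\le\sum_{i\ge0}\pi_i\beta^i\big[P_iE_n(c_i)+\delta g(c_i)\big]. \tag{18}$$
The remainder vanishes because $\beta<1$ and $Y$ is finite. As $|c_i-c|\le i$, the definition of $B_i(c)$ gives
$$\pi_i\le a_i+\mathbf 1_{B_i(c)},\qquad a_i=\exp\big(-4^{-x_0}\,i/\sqrt{1+i}\big).$$

**Properties (5), (6) and (7) hold.** Take $k=(1-\gamma)/(2L)$, $K=\sum_ia_i$, and
$$w_n(c,c')=\sum_{i:\,c_i=c'}\pi_iP_i\beta^i,$$
$$e_{n+1}(c)=\sum_i\big(a_i+\mathbf 1_{B_i(c)}\big)G_i(c)+\sum_i\mathbf 1_{B_i(c)}+k\mathbf 1_{\{A^-(c)<1\}}.$$
Then (18) gives (5).

Since $\pi_iP_i=\pi_i-\pi_{i+1}$, the total weight is at most $1$. If $A^-(c)\ge1$, it is at most $P_0+(1-P_0)\beta\le(1+\beta)/2\le1-k\delta$. Also,
$$\sum_{c'}w_n(c,c')|c'-c|\le\sum_ii(\pi_i-\pi_{i+1})\le\sum_{i\ge1}\pi_i\le K+e_{n+1}(c).$$
This proves (6).

Finally, $e_{n+1}(c)$ is $\mathcal F_{n+1}$-measurable. By (13), (15) and Hölder's inequality, $\|e_{n+1}(c)\|_{q'}\le C\rho$. Since $q'>d+1$, theorem 2 applies with $n=\lfloor j/m\rfloor$ and gives (10). ∎

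## B Proof of Theorem 4

### B.1 The Critical Moment

Let $O=(-2,2)^d$, $\Omega=[-1,1]^d$, $\Sigma^\delta=\delta\mathbb Z^d\cap O$ and $W^\pm=V$. Set $V_n(\xi)=V(\xi)+E_n(c(\xi))$, where $E_0=0$ and
$$E_{n+1}(c)=(1-\delta)\max_{|c'-c|\le1}E_n(c')+\delta e_{n+1}(c).$$
Properties (4), (5) and (6) hold with $k=K=1$.

**The errors.** Let $a$ be a large odd integer and $J=a^3$. For $1\le j\le J$, put $s_j=a^{4(J-j)}$ and $\tau_j=a^2s_j$. Take $\delta=1/(3\tau_1)$.

Independently for every iteration $n$ and scale $j$, an *event* occurs with probability $1/\tau_j$. It gives the weight $\tau_j/J$ to all cells of a uniformly chosen coset of $s_j\mathbb Z^d$. Let $e_n(c)$ be the largest weight given to $c$ at iteration $n$, or $0$ if there is none. Then
$$\mathbb E[e_{n+1}(c)^{d+1}\mid\mathcal F_n]\le\sum_j\frac{(\tau_j/J)^{d+1}}{\tau_js_j^d}=a^{-d},$$
so $\varepsilon\to0$ as $a\to\infty$.

**A path of large weight.** We use only the last $1/\delta$ iterations, so we may take $n=1/\delta$. Starting from $x_0=0$, we build piecewise affine curves $x_j:[0,n]\to\mathbb R^d$.

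At stage $j$, cut $[0,n]$ into blocks of length $3\tau_j$. These partitions are nested. If the interior of a block contains no previously selected time, $x_{j-1}$ is affine on it. Call such a block *free* if the slope has norm at most $1/2$.

In each free block, select the first event of scale $j$ in the half-open middle third, if there is one, and let $t$ be its time. There is a unique $y\in\mathbb Z^d$ with $|y|\le(s_j-1)/2$ such that $\lfloor x_{j-1}(t)\rfloor+y$ lies in its coset. Add the tent function that equals $y$ at $t$ and $0$ at the ends of the block. This defines $x_j$.

Each tent has slopes of norm at most $a^{-2}$. Given the earlier scales and the event times, $y$ is uniform on a symmetric set. Thus, on each unit time interval, the slope of $x_j$ is a martingale in $j$. By Chebyshev's inequality, its norm exceeds $1/2$ with probability at most $4dJa^{-4}=4d/a$.

Previously selected times lie in at most a fraction $2a^{-4}$ of the blocks. For large $a$, the expected fraction of free blocks is therefore at least $1/2$. Each free block has a selected event with conditional probability at least $1/2$. The total selected weight $\mathcal W$ consequently satisfies
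$$\mathcal W\le\frac n3,\qquad\mathbb E\mathcal W\ge\sum_j\frac14\cdot\frac n{3\tau_j}\cdot\frac{\tau_j}J=\frac n{12}.$$

The selected times are distinct, and later stages do not move the curve at those times. All slopes are at most $1/2+a^{-2}\le1$. So the path $\lfloor x_J(t)\rfloor$ moves by at most one cell per iteration, collects $\mathcal W$, and ends in the cell of a state of $\Omega$. Hence
$$\|V_n-V\|_\Omega\ge\delta(1-\delta)^{1/\delta}\mathcal W\ge\delta\mathcal W/4.$$
The last quantity is at most $1$ and has mean at least $1/48$. ∎

### B.2 The Order $\sqrt\alpha$

Take $O=(-1,1)$, $\Omega=[-1/2,1/2]$ and $\gamma=\exp(-1)$. There are two identical controls, with $f=3/4$. On $[-2,2]$, let $r(x)=x-3/4$ and $R(x)=x$. Then $V(x)=x$.

Let $h=\delta$ and $\Sigma^\delta=(\delta/2)\mathbb Z\cap O$, with frontier $\{1,1+\delta/2\}$. The chain jumps by $\delta/2$ or $\delta$ with equal probabilities. Choose $hr^\delta(\xi)=\xi-\beta(\xi+3\delta/4)$, so that $r^\delta=r+O(\delta)$ and $V^\delta(\xi)=\xi$.

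Run (9) synchronously from $Q_0(\xi,u)=\xi$, with independent successors, $\hat r=r^\delta$ and exact frontier values. By induction, $|Q_t(\xi,u)-\xi|\le\beta\delta/(4(1-\beta))\le1/4$. Theorem 3 with $\kappa=1$, $b=0$ and $N=4$ therefore gives the upper bound.

For the lower bound, put $v(\xi)=\liminf_t\mathbb EV_t(\xi)$. The samples drawn at $\xi$ are independent of all values to the right of $\xi$. Expand (9), condition on these samples, and apply Jensen's inequality and then Fatou's lemma. This gives
$$v(\xi)\ge hr^\delta(\xi)+\beta\,\mathbb E\max_{u=1,2}\big\{m_uv(\xi+\delta)+(1-m_u)v(\xi+\delta/2)\big\},$$
where $m_u=\sum_{i\ge0}\alpha(1-\alpha)^i\chi_{i,u}$ and the $\chi_{i,u}$ are independent fair Bernoulli variables.

The difference $\Delta=m_1-m_2$ satisfies $\mathbb E\Delta^2\ge\alpha/4$ and $\mathbb E\Delta^4\le3(\mathbb E\Delta^2)^2$. By Hölder's inequality,
$$\mu:=\mathbb E\max_um_u-\tfrac12=\tfrac12\mathbb E|\Delta|\ge\frac{\sqrt\alpha}{4\sqrt3}.$$
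Choosing the control with the larger $m_u$, we see that $y(\xi)=v(\xi)-\xi$ satisfies
$$y(\xi)\ge\beta\mu\delta/2+\beta\big[(\tfrac12+\mu)y(\xi+\delta)+(\tfrac12-\mu)y(\xi+\delta/2)\big].$$
Here $\mu\le1/2$ and $y=0$ on the frontier, which takes at least $1/\delta$ jumps to reach from $0$. Therefore
$$y(0)\ge\frac{\mu\delta}2\sum_{i=1}^{1/\delta}\beta^i\ge\frac{\mu\gamma}2\ge\frac{\sqrt\alpha}{40}.\qquad∎$$

*Remark.* For fixed $\alpha$ and $\delta$, there are almost surely arbitrarily long runs in which every jump equals $\delta$. Hence $\limsup_tV_t(0)\ge\gamma/4$, whereas $V^\delta(0)=0$. These iterates therefore violate (1) for every $e(\delta)\to0$, although theorem 3 applies to them.

### B.3 Heavy-Tailed Reinforcements

Take one control, $f=r=R=0$, $\gamma=\exp(-1)$, $h=\delta$, $\Sigma^\delta=\delta\mathbb Z^d\cap O$ and $p(\xi,\xi)=1$. Then $V=0$, and hypothesis 2 holds because $H[\varphi]=\varphi$.

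Choose $\max(1,q)<\theta<d+1$. Let the reinforcements be independent and symmetric, with $\mathbb P(|\hat r|>x)=x^{-\theta}$ for $x\ge1$. Synchronous Q-learning from $Q_0=0$ gives
$$V_t(\xi)=\alpha\delta\sum_{i<t}\big(1-\alpha(1-\beta)\big)^i\,\hat r_{t-1-i}(\xi).$$
For $t\ge1/(\alpha\delta)$, at least $1/(4\alpha\delta)$ of the coefficients are at least $\alpha\delta/2$. By Lévy's inequality for independent symmetric terms, $\mathbb P(|V_t(\xi)|>1)$ is at least half the probability that some term exceeds $1$ in absolute value. It is therefore at least a constant times $(\alpha\delta)^{\theta-1}$.

If $\Omega$ has nonempty interior, it contains of order $\delta^{-d}$ states, and their values are independent. Take $\alpha=1/\ln(1/\delta)$. Then $\alpha\to0$, but $\delta^{-d}(\alpha\delta)^{\theta-1}\to\infty$, so $\mathbb P(\|V_t-V\|_\Omega>1)\to1$. ∎
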